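Claude

*Autonomous unpublished manuscript*

UDC 519.85, 510.52

# Hardness of parallel approximation of equilibria in mixed models of flow distribution in directed transport networks

**Abstract**

One step of a dual method for the mixed traffic model can be shared among many processors, but the steps follow one another. We ask whether a rough equilibrium can be found in polylogarithmic parallel time by any method. For directed networks the answer is negative unless PSPACE = EXP. If these classes differ, no deterministic algorithm of this speed approximates the equilibrium potential of a network with $N$ arcs within the factor $2^{(\log N)^{1-\delta}}$, for any fixed $\delta\in(0,1)$, even when capacities may be exceeded by the same factor. This holds on acyclic networks for the stable dynamics model, and for the Beckmann model with identical BPR functions of any degree above 2, including the usual degree 4. It also holds for the maximum concurrent multicommodity flow with unit capacities. With unit capacities and equal demands between all pairs of vertices, we exclude the factor $2-\varepsilon$ for the concurrent flow. The proofs are reductions from the circuit value problem that use polylogarithmic space and have quasi-polynomial size.

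## 1. Introduction

In a mixed model of a transport network, some arcs have flow-dependent costs, as in the Beckmann model [1]. The others have a constant cost and a hard capacity, as in the stable dynamics model [2]. Gasnikov, Gasnikova and Nesterov [3] find its equilibrium by mirror descent in the dual problem. They point out that a step splits into independent shortest-path computations, one per source. They also report that the method is practical for large cities only at a relative accuracy of about 5%. This raises the question of whether, at such a modest accuracy, the *whole* computation can be made parallel.

Several results make this plausible. Packing and covering programs can be approximated in polylogarithmic parallel time [4, 5], which covers multicommodity flows on an explicit list of routes. For implicit routes, the number of rounds can be made polynomial in the route length and polylogarithmic in the network size [6]. One source–sink pair can be handled in randomized polylogarithmic time [7], and undirected multicommodity flows with costs in parallel time $N^{o(1)}$ [8]. For general directed networks, the fast approximation schemes [9, 10] are sequential.

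The known hardness results concern exact constraints or high accuracy. They include exact maximum flow [11], the cost of an exactly maximum flow [12], and the reductions of linear programming to two-commodity flow [13, 14]. We know of no earlier parallel hardness result for fractional flows that survives a 5% violation of the capacities.

We prove hardness that survives the factor $2^{(\log N)^{1-\delta}}$ in both the capacities and the objective. It applies, on directed acyclic networks, to the stable dynamics model, to the Beckmann and mixed models with BPR functions of degree above 2, and to the maximum concurrent flow. For the directed uniform concurrent flow of Leighton and Rao [15] with unit capacities, we obtain the factor $2-\varepsilon$. In each case a deterministic algorithm with polylogarithmic parallel time would imply PSPACE = EXP. The reductions are quasi-polynomial, so P-completeness under logarithmic-space reductions is not claimed.

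The new ingredient is a way of making congestion decode an error-correcting code. Each driver holds one symbol of a codeword and must guess a bit of the message. All drivers of a group who guess wrongly meet on a single arc, while those who guess correctly never meet. The other ingredients are borrowed:

- computation on data encoded by low-degree polynomials [16, 17];
- labels with increments in convex position, which keep each commodity on its intended routes [18, 19];
- a decomposition of a nearly complete graph into induced matchings [20].

The paper is arranged as follows. Section 2 describes the model and the notion of hardness. Section 3 evaluates a Boolean circuit by a crowd of players with small memory. Section 4 turns this procedure into a network and proves the main theorems. Section 5 treats uniform demands. Section 6 discusses the results.

## 2. Description of the mixed model and of the parallel approximation problem

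Let $\Gamma=(V,E)$ be a directed graph with $N=|E|$ arcs. Let $W$ be a set of source–sink pairs (correspondences) with demands $d_w$. Denote by $X$ the set of nonnegative path flows that meet the demands, and by $f=\Theta x$ the arc flows of $x\in X$. All paths are allowed and flows are divisible.

An arc has a free-flow time $\bar t_e$ and a capacity $\bar f_e$. On a subset $E'\subseteq E$ the capacity is a constraint, and $\sigma_e(f_e)=\bar t_ef_e$. The remaining arcs have BPR functions of degree $\nu$:

$$\tau_e(f_e)=\bar t_e\left(1+\gamma\,(f_e/\bar f_e)^{\nu}\right),\qquad \sigma_e(f_e)=\int_0^{f_e}\tau_e(z)\,dz .$$

Here $\gamma,\nu>0$ are fixed rational numbers, and $\nu=1/\mu$ in the notation of [3]. For $G\ge1$ put

$$\Psi_*(G)=\min\Big\{\Psi(f)=\sum_{e\in E}\sigma_e(f_e):\ f=\Theta x,\ x\in X,\ f_e\le G\bar f_e\ \ (e\in E')\Big\}. \tag{1}$$

The equilibrium flows are the solutions of (1) with $G=1$ [3], and $\Psi_*=\Psi_*(1)$ is the equilibrium potential. The Beckmann model is the case $E'=\varnothing$, and the stable dynamics model is the case $E'=E$.

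A *$G$-approximation of the potential* is a number $\psi$ with

$$\Psi_*(G)\le\psi\le G\,\Psi_*. \tag{2}$$

If a flow is feasible in (1) and $\Psi(f)\le G\Psi_*$, then $\Psi(f)$ is such a number. Hardness of (2) therefore applies to finding approximate equilibrium flows as well.

We also use the *congestion*

$$\kappa=\min_{x\in X}\ \max_{e\in E}\ (\Theta x)_e/\bar f_e .$$

The stable dynamics model is feasible exactly when $\kappa\le1$, and $1/\kappa$ is the maximum concurrent flow. A $G$-approximation of $\kappa$ is a number in $[\kappa,G\kappa]$.

A *fast parallel algorithm* is a uniform family of Boolean circuits with bounded fan-in and depth polylogarithmic in the input length. This includes polylogarithmic time on a parallel random-access machine with polynomially many processors [21]. Logarithms are binary.

We reduce from the circuit value problem in the following form. A circuit with $n\ge2$ gates defines the bits

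$$b_0=1,\qquad b_a=1-b_{a'}b_{a''},\quad a=1,\dots,n-1, \tag{3}$$

where the indices $a',a''<a$ are given. Its value is $b_{n-1}$. Computing the value is P-complete under logarithmic-space reductions [21, 22].

Call an approximation problem *hard* if a circuit can be mapped, in work space $\log^{O(1)}n$, to an instance and a threshold with the following property. Every admissible answer is at most the threshold if the circuit has value 1, and exceeds it otherwise.

**Lemma 1.** *If a hard problem has a deterministic fast parallel algorithm, then every problem in P can be solved in polylogarithmic space, and PSPACE = EXP. If it has a randomized fast parallel algorithm with bounded error, then every problem in P has non-uniform circuits of polylogarithmic depth.*

**Proof.** The instance has length at most $2^{\log^{O(1)}n}$, so the algorithm has depth $\log^{O(1)}n$. Uniform polylogarithmic depth and polylogarithmic space simulate each other [23]. Recomputing the bits of the instance whenever they are needed, we solve the circuit value problem in polylogarithmic space. The same then holds for all of P. Padding inputs to exponential length gives EXP ⊆ PSPACE.

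In the randomized case, convert the reduction into circuits of polylogarithmic depth. Take the majority over polynomially many runs of the algorithm, and fix random bits that succeed on all inputs of the given length. □

## 3. Evaluation of a circuit by players who learn one bit at a time

Let $r=\lceil\log n\rceil$, and let $\mathbb F$ be the field with $q=2^\rho\ge n$ elements. Identify a gate number $a$ with its binary expansion in $\{0,1\}^r\subset\mathbb F^r$. For $u\in\mathbb F^r$ put

$$\chi_a(u)=\prod_{j:\,a_j=1}u_j\prod_{j:\,a_j=0}(1-u_j),\qquad \Phi_a(u)=\sum_{p<a}b_p\,\chi_p(u).$$

The polynomial $\Phi_a$ has degree at most one in each variable, and $\Phi_a(p)=b_p$ for $p<a$.

The *players* are the points $u\in\mathbb F^r$. A *line in direction $j$* is a set of $q$ players who differ only in the coordinate $u_j$. Each player stores a vector $y=(y_1,y_2)\in\mathbb F^2$ and an element $c\in\mathbb F$, and runs the following program.

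1. Set $y_1=y_2=\chi_0(u)$ and $c=0$.
2. For $a=1,\dots,n-1$, carry out (a)–(c) twice, first with $p=a'$ and then with $p=a''$.
   - (a) For $j=1,\dots,r$: receive a vector $\beta=(\beta_1,\beta_2)\in\mathbb F^2$ and set $y_2:=y_2+(p_j-u_j)\beta_2$.
   - (b) In the first pass set $c:=y_2$. In the second pass set $c:=1-cy_2$ and then $y_1:=y_1+c\chi_a(u)$.
   - (c) Set $y_2:=y_1$.

Each vector $\beta$ arrives as a word of $2\rho$ bits, one bit per *stage*. The number of stages is

$$L=4\rho r(n-1).$$

Stage $\ell$ has a direction $j=j(\ell)$ and a bit number $i=i(\ell)$. The *state* before this stage is a triple $s=(y,c,\pi)$, where $\pi\in\{0,1\}^{i-1}$ lists the bits of $\beta$ already received.

Write $U_{\ell,u}(s,b)$ for the state that the program reaches before the next stage, or at its end, when the bit $b$ is received. This map is defined for all $s$ and $b$. It depends on the wiring of the circuit, but computing it does not require the bits (3).

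A *hypothesis* is a triple $\theta=(\alpha,\beta,c)\in\mathbb F^2\times\mathbb F^2\times\mathbb F$, and $\beta$ is its *slope*. At stage $\ell$ it predicts a state for player $u$ and a bit:

$$A_{\ell,u}(\theta)=\big(\alpha+u_j\beta,\ c,\ \text{the first } i-1\text{ bits of }\beta\big),\qquad B_\ell(\theta)=\text{the }i\text{-th bit of }\beta .$$

Two properties follow directly from this definition.

**(P1)** Given $\ell$, $u$, $s$ and $\beta$, at most one hypothesis with slope $\beta$ satisfies $A_{\ell,u}(\theta)=s$.

**(P2)** If $u\ne u'$ lie on one line in direction $j(\ell)$, then $A_{\ell,u}(\theta)$ and $A_{\ell,u'}(\theta)$ together determine $\theta$.

Indeed, an affine function is determined by its slope and one value, or by its values at two points.

**Lemma 2.** *For every stage $\ell$ and every line $\lambda$ in direction $j(\ell)$ there is a hypothesis $\theta^*_{\ell,\lambda}$ with the following property. Suppose that at each stage $\ell$ every player $u\in\lambda$ receives the bit $B_\ell(\theta^*_{\ell,\lambda})$. Then its state before stage $\ell$ is $A_{\ell,u}(\theta^*_{\ell,\lambda})$, and every player finishes with $c=b_{n-1}$.*

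**Proof.** We define the hypotheses inductively. The invariant is that, before $\beta$ is received for given $a,p,j$, the element $c$ is the same for all players, and

$$y=\big(\Phi_a(u),\ \Phi_a(p_1,\dots,p_{j-1},u_j,\dots,u_r)\big). \tag{4}$$

It holds at the start because $\Phi_1=\chi_0$.

Both components of (4) are affine in $u_j$. Hence $y=\alpha+u_j\beta$ on a line $\lambda$ in direction $j$, with $\alpha,\beta$ depending only on $\lambda$. Take $(\alpha,\beta,c)$ as $\theta^*_{\ell,\lambda}$ for the next $2\rho$ stages. The players on $\lambda$ then receive this $\beta$, and their states during these stages are as claimed.

The update in (a) replaces $u_j$ by $p_j$ in the second component of (4). After $j=r$, every player has $y_2=\Phi_a(p)=b_p$. The first pass therefore gives $c=b_{a'}$. The second gives $c=b_a$ and $y_1=\Phi_{a+1}(u)$. In both cases step (c) restores (4) with $j=1$. □

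We call the hypotheses, bits and states of Lemma 2 *true*. They are used only in the analysis. The construction below does not compute them.

## 4. First reduction: acyclic networks with unit demands

A path in the network will describe a run of the program in which the player guesses the bits. To guess $b$, it must traverse one test arc for each hypothesis that agrees with its state but predicts $1-b$. The players of a line share their test arcs.

On a shared arc, a path could switch to the program of another player. To prevent this we use positions, following [18, 19]. Number the players by a bijection $\iota:\mathbb F^r\to\{0,\dots,q^r-1\}$, and put

$$v(u)=\big(\iota(u),\iota(u)^2\big),\qquad T=Lq^2 .$$

Let $M$ be the least power of two with $M\ge Tq^{2r}$. A *position* is an element $z\in\mathbb Z_M^2$. List the elements of $\mathbb F^2$ as $\beta^1,\dots,\beta^{q^2}$.

The network $\Gamma$ contains:

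- a source $o(u,z)$ and a sink $o'(u,z)$ for every player and position;
- a vertex $(\ell,k,u,s,b,z)$ for every stage $\ell$, number $k=0,\dots,q^2$, player $u$, possible state $s$ before stage $\ell$, guess $b\in\{0,1\}$ and position $z$;
- a *test arc* $e(\ell,\lambda,\theta,z)$, with its own two endpoints, for every stage, line in direction $j(\ell)$, hypothesis and position;
- one *bypass arc* $e_0$, with its own two endpoints.

They are connected as follows.

1. *Moves.* For $k\ge1$, connect $(\ell,k-1,u,s,b,z)$ to $(\ell,k,u,s,b,z+v(u))$. Suppose that some hypothesis $\theta$ with slope $\beta^k$ satisfies
$$A_{\ell,u}(\theta)=s,\qquad B_\ell(\theta)\ne b. \tag{5}$$
It is unique by (P1). The connection then consists of an arc to the tail of $e(\ell,\lambda,\theta,z)$ and an arc from its head, where $\lambda$ is the line through $u$ in direction $j(\ell)$. If there is no such hypothesis, the connection is a single arc.
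2. *Change of stage.* For $\ell<L$, join $(\ell,q^2,u,s,b,z)$ to $(\ell+1,0,u,U_{\ell,u}(s,b),b',z)$ for $b'=0,1$.
3. *Start and finish.* Join $o(u,z)$ to $(1,0,u,s,b,z)$ for $b=0,1$, where $s$ is the initial state of $u$. Join $(L,q^2,u,s,b,z)$ to $o'(u,z)$ if $c=1$ in the state $U_{L,u}(s,b)$.
4. *Bypass.* Join every source to the tail of $e_0$, and the head of $e_0$ to every sink.

The correspondences are

$$w(u,z)=\big(o(u,z),\ o'(u,z+Tv(u))\big),$$

each with demand 1. Their number $S=q^rM^2$ is a power of two. The network is acyclic, and every path has at most $3T+L+1\le H$ arcs, where

$$H=4Lq^2 .$$

**Theorem 1.** *Given a circuit with $n$ gates and a power of two $q\ge n$, the network $\Gamma$ has $q^{O(\log n)}$ arcs and can be constructed in work space $O(\log n\log q)$. Moreover:*

*1) if the circuit has value 1, the $S$ correspondences are connected by vertex-disjoint paths that avoid $e_0$;*

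*2) if the circuit has value 0, there is a set $C$ of arcs, containing $e_0$, that meets every path of every correspondence and satisfies*

$$|C|\le S/\Lambda,\qquad \Lambda=q/(2L). \tag{6}$$

**Proof.** A vertex is described by $O(r\rho)$ bits. Adjacency can be tested in the same space by field arithmetic and by reading the wiring of the circuit. This gives the bounds on size and space.

*Paths of a correspondence.* Consider a path of $w(u,z)$ that avoids $e_0$. It makes exactly $T$ moves. Let $u^1,\dots,u^T$ be the players named in the vertices reached by these moves. A move that ends at player $u^t$ adds $v(u^t)$ to the position, even if it began at another player. Therefore

$$\sum_{t=1}^Tv(u^t)\equiv Tv(u)\pmod M .$$

All coordinates on both sides lie in $[0,M)$, so this is an equality of integer vectors. It gives

$$\sum_{t=1}^T\big(\iota(u^t)-\iota(u)\big)^2=T\iota(u)^2-2T\iota(u)^2+T\iota(u)^2=0 .$$

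Thus the player never changes. By (5), a test arc and a player determine $s$ and $b$, so these do not change within a stage either. Consequently the paths of $w(u,z)$ that avoid $e_0$ correspond exactly to the sequences of $L$ guesses for which the program of $u$ ends with $c=1$.

*Value 1.* Give each correspondence the path on which all guesses are true. By Lemma 2 it reaches the sink. A vertex $(\ell,k,u,s,b,z)$ on such a path determines both the player and the initial position. Two different paths can therefore meet only on a test arc.

Suppose that the paths of players $u$ and $u'$ both use $e(\ell,\lambda,\theta,z)$. Write $\theta^*=\theta^*_{\ell,\lambda}$. By (5) and Lemma 2,

$$A_{\ell,u}(\theta)=A_{\ell,u}(\theta^*),\qquad A_{\ell,u'}(\theta)=A_{\ell,u'}(\theta^*),\qquad B_\ell(\theta)\ne B_\ell(\theta^*).$$

The last relation gives $\theta\ne\theta^*$, so $u=u'$ by (P2). The test arc also determines the current position and the number of preceding moves. Hence the initial positions agree, and the two paths are the same.

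*Value 0.* Let $C$ consist of $e_0$ and all test arcs $e(\ell,\lambda,\theta^*_{\ell,\lambda},z)$. There are $q^{r-1}$ lines in each direction, so

$$|C|=Lq^{r-1}M^2+1=LS/q+1\le 2LS/q .$$

Take a path of $w(u,z)$ that avoids $e_0$. Its guesses cannot all be true, since the program would then end with $c=0$. Let $\ell$ be the stage of the first wrong guess $b$, and let $\lambda$ be the line through $u$ in direction $j(\ell)$.

The state $s$ before this stage is still true. Hence $\theta^*_{\ell,\lambda}$ satisfies (5). At the move whose slope is that of $\theta^*_{\ell,\lambda}$, the path must use an arc of $C$. □

We now assign costs. Put $\bar t_e=\bar f_e=1$ on all arcs unless stated otherwise.

**Theorem 2.** *Fix $\gamma>0$ and $\nu>2$. For every $G\ge1$ one can choose $q=(Gn)^{O(1)}$ so that the following statements hold for $\Gamma$.*

*1) Congestion. If the circuit has value 1, then $\kappa\le1$. Otherwise $\kappa>G$.*

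*2) Beckmann and mixed models. Let $E'$ be any set of arcs that does not contain $e_0$, possibly empty, and put $\Psi_0=(1+\gamma)SH$. Then the model is feasible, and*

$$\text{value }1\ \Rightarrow\ \Psi_*\le \Psi_0,\qquad\quad \text{value }0\ \Rightarrow\ \Psi_*(G)>G\Psi_0. \tag{7}$$

*3) Stable dynamics. Let $E'=E$, give the bypass arc capacity $S$ and time $3GH$, and put $\Psi_0=SH$. Then the model is feasible and (7) holds.*

**Proof.** Choose $q$ so that

$$\Lambda\ge2G,\qquad \frac{\gamma}{2(\nu+1)}\Big(\frac\Lambda2\Big)^{\nu}>G(1+\gamma)H. \tag{8}$$

The second inequality requires $q^{\nu-2}$ to exceed a constant multiple of $GL^{\nu+1}$. Since $\nu>2$ and $L=O(n\log n\log q)$, both inequalities hold for the least power of two above $(Gn)^{c_0}$, with a large enough constant $c_0=c_0(\gamma,\nu)$.

In parts 2 and 3, sending all trips through the bypass is feasible.

If the value is 1, use the disjoint paths of Theorem 1. They put one unit of flow on at most $SH$ arcs. This proves all three upper bounds.

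Let the value be 0. Every flow $f=\Theta x$, $x\in X$, satisfies $\sum_{e\in C}f_e\ge S$. By (6), $\kappa\ge\Lambda>G$.

Now let $f$ be feasible in (1). The arcs of $C\cap E'$ other than $e_0$ together carry at most $G|C|\le S/2$. In part 3 the bypass therefore carries at least $S/2$, and

$$\Psi(f)\ge 3GH\cdot S/2>G\Psi_0 .$$

In part 2 the arcs of $C\setminus E'$ together carry at least $S/2$. Convexity, (6) and (8) give

$$\Psi(f)\ge\frac{\gamma}{\nu+1}\sum_{e\in C\setminus E'}f_e^{\nu+1}\ge\frac{\gamma}{\nu+1}\,\frac{(S/2)^{\nu+1}}{|C|^{\nu}}\ge\frac{\gamma S}{2(\nu+1)}\Big(\frac\Lambda2\Big)^{\nu}>G\Psi_0.\qquad\square$$

**Corollary 1.** *Fix $\delta\in(0,1)$. On directed acyclic networks with unit demands, approximation within the factor $2^{(\log N)^{1-\delta}}$ is hard for each of the following:*

- *the congestion, with unit capacities;*
- *the potential of the stable dynamics model, in the sense of (2);*
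- *the potential and the mean equilibrium trip time of the Beckmann model, with one fixed BPR function of degree $\nu>2$ on all arcs.*

*Unless PSPACE = EXP, none of these problems has a deterministic fast parallel algorithm.*

**Proof.** Fix an integer $h>1/\delta$ and apply Theorem 2 with $G=2^{r^h}$. The work space and $\log N$ are both $O(r^{h+1})$. Since $(h+1)(1-\delta)<h$, all sufficiently large $n$ satisfy

$$(\nu+1)\,2^{(\log N)^{1-\delta}}\le G .$$

Smaller circuits can be padded. Use the threshold $G$ for the congestion and $G\Psi_0$ for the potential.

In the Beckmann model, the total equilibrium travel time $\sum_ef_e\tau_e(f_e)$ lies between $\Psi_*$ and $(\nu+1)\Psi_*$. The threshold $G\Psi_0/S$ therefore works for the mean trip time. The last assertion follows from Lemma 1. □

**Remark 1.** In the first case of Theorem 1, every multicut has at least $S$ arcs. In the second, the total flow under unit capacities is at most $S/\Lambda$. The same hardness factor therefore holds for the maximum multicommodity flow and for the directed multicut problem, fractional or integral.

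## 5. Second reduction: uniform demands between all pairs of vertices

The demand matrix of Section 4 is a matching. We now show that hardness persists, with a constant factor, when all pairs have the same demand. We join many copies of $\Gamma$ so that almost every pair of zones becomes a correspondence of exactly one copy. The arrangement is a simple case of the coordinate-swapping construction in [20].

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/20$. Take the network $\Gamma$ of Theorem 1 with $q=n^{O(1)}$ large enough that $\Lambda\ge1/\eta$. Let

$$h=\log S,\qquad Q=\lceil h/\eta\rceil,\qquad K=Q^h .$$

The *terminals* are the $K$ words in $\{1,\dots,Q\}^h$. An ordered pair of terminals is *far* if the two words differ in every coordinate. The number of far pairs is

$$P=K^2(1-1/Q)^h\ge(1-\eta)K^2. \tag{9}$$

A *box* is a product of $h$ two-element subsets of $\{1,\dots,Q\}$. It has $S$ corners, and each corner $\xi$ has an opposite corner $\bar\xi$. Two corners of a box are far only if they are opposite. Each far pair lies in exactly one box, so there are $P/S$ boxes.

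Construct a network $\tilde\Gamma$ as follows.

1. For each box take a copy of $\Gamma$, and index its correspondences by the corners. Add an *entry arc* from terminal $\xi$ to the source with index $\xi$. Add an *exit arc* from the sink with index $\xi$ to terminal $\bar\xi$.
2. Join every ordered pair of distinct terminals that is not far by a *direct arc*.
3. Add vertices $g,g'$ and the arc $(g,g')$. Call these two vertices and the vertices of the copies *inner*, and let $n_0$ be their number.
4. Put $R=4Kn_0$. Attach $R-1$ leaves to each terminal by arcs in both directions. A terminal and its leaves form a *zone*.
5. Add an arc to $g$ from every other vertex, and an arc from $g'$ to every other vertex.

All capacities equal 1. Every ordered pair of distinct vertices has demand $1/R^2$.

**Theorem 3.** *For fixed $\varepsilon\in(0,1)$, the network $\tilde\Gamma$ is strongly connected and can be constructed in work space $O(\log^2n\,\log\log n)$. Its congestion is at most 1 if the circuit has value 1, and exceeds $2-\varepsilon$ otherwise.*

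**Proof.** Strong connectivity follows from steps 3 and 5. We have $h=O(\log^2n)$, and a vertex is described by $O(h\log h)$ bits. This gives the space bound. Note that the total demand from one zone to another is 1.

*Value 1.* For a far pair of zones, use the entry arc, the path given by Theorem 1, and the exit arc of its box. For any other pair of zones, use the direct arc. No arc is used by two pairs. Trips inside a zone pass through its terminal. An arc at a leaf carries at most $KR/R^2\le1$.

Send all trips with an inner endpoint along the arcs of steps 3 and 5, which have not been used so far. There are at most $2KR$ vertices, so the total demand of these trips is at most $2n_0\cdot2KR/R^2=1$. Hence $\kappa\le1$.

*Value 0.* Assign lengths $t_e$ as follows:

- length 1 to the entry arcs;
- length 2 to the direct arcs, to $(g,g')$, and to the arcs of the set $C$ in every copy;
- length 0 to all other arcs.

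By (6), (9) and $K\ge1/\eta$,

$$\sum_et_e\le P+2\eta K^2+2+2P/\Lambda\le(1+6\eta)K^2. \tag{10}$$

We claim that every path between the zones of a far pair $(\xi,\zeta)$ has length at least 2. Suppose that some path is shorter. It avoids the direct arcs and all the sets $C$. It also avoids $g$ and $g'$, since passing through either requires the arc $(g,g')$. Finally, it contains at most one entry arc.

Such a path leaves terminal $\xi$ for a single copy of $\Gamma$ and exits from that copy to $\zeta$. Thus $\xi$ and $\zeta$ are corners of one box, and $\zeta=\bar\xi$ because the pair is far. Inside the copy, the path joins the source and the sink of one correspondence without meeting $C$. This contradicts Theorem 1.

For a flow $f$ of congestion $\kappa$ we obtain

$$2P\le\sum_et_ef_e\le\kappa\sum_et_e .$$

By (9) and (10),

$$\kappa\ge\frac{2(1-\eta)}{1+6\eta}\ge2-14\eta>2-\varepsilon.\qquad\square$$

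Lemma 1 now gives the following statement.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. Unless PSPACE = EXP, no deterministic fast parallel algorithm approximates, within the factor $2-\varepsilon$, the maximum uniform concurrent flow in strongly connected directed networks with unit capacities.*

## 6. Concluding remarks

**Remark 2.** The results are not restricted to dual or first-order methods, and they involve no oracle model. In particular, consider deterministic methods whose steps have fast parallel implementations, such as shortest-path computations and arithmetic on vectors. Unless PSPACE = EXP, no such method reaches a fixed relative accuracy on all directed mixed models in polylogarithmically many steps. This is a worst-case statement. The hard networks have many sources and long routes, and nothing is claimed about planar networks or particular cities.

**Remark 3.** For constant $G$, part 1 of Theorem 2 needs only $\Lambda\ge2G$. We may then take $q=O(n\log^2n)$, so that $H=n^{3+o(1)}$. A constant-factor approximation of the congestion in depth $H^{\omega}\log^{O(1)}N$, for a constant $\omega>0$, would evaluate circuits with $n$ gates in depth $n^{3\omega+o(1)}$. The polynomial dependence on route length in [6] therefore cannot be made subpolynomial unless the circuit value problem has depth $n^{o(1)}$.

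**Remark 4.** Two questions remain open. The first is whether approximation is P-complete under logarithmic-space reductions. Our networks have size $n^{O(\log n)}$ even for constant $G$, because there are $q^r$ players and $q$ must exceed the number of stages.

The second concerns the Beckmann model with $\nu\le2$, in particular with affine costs. A player who guesses correctly may traverse on the order of $q^2$ arcs per stage. Wrong guesses put on the order of $q$ players on one arc, which costs each of them on the order of $q^\nu$. Our construction separates these two costs only when $\nu>2$.
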